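# Rounds Versus Coreset Size in Vertical Federated Learning: Regularized Linear and Logistic Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), clients hold different features of the same points and must agree on which points to keep. For ridge regression, sampling by locally computed scores gives a coreset whose size grows with a condition number $\kappa$ of the feature partition. We study what it costs to remove this factor.

For $d$ features, constantly many clients and constant accuracy, we give a protocol with $R\ge2$ rounds that keeps $O((d+\kappa d/R^2)\log d)$ points and sends $\tilde O(Rd+\kappa d/R^2)$ bits. We prove that $\Omega(d+\kappa d/R^2)$ points are necessary, already for two clients. The lower bound covers every randomized protocol whose $C$ bits of communication satisfy $R^{12}(C+d)\le d^{2-\delta}$, for fixed $\delta>0$, large $d$ and $\kappa\le2^d$. The form of the messages is unrestricted.

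Under the same budget, a protocol for $\ell_1$-regularized logistic regression on $8d\le n\le 2^d$ points must keep a quarter of them in the worst case, even when the $\mu$-complexity is at most 2. Hence the multi-client coreset sizes stated by Shit et al. (2025) are attained neither by their algorithms nor by any protocol within this budget.

## 1. Introduction

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, let $y\in\mathbb R^n$ hold the responses or labels, and let $\lambda>0$. For weights $w_i\ge0$ and a model $q\in\mathbb R^d$, consider

$$\mathsf{ClassLoss}_w(q)=\sum_i w_i\ln(1+e^{-y_ix_i^\top q})+\lambda\|q\|_1,$$

$$\mathsf{RegLoss}_w(q)=\sum_i w_i(x_i^\top q-y_i)^2+\lambda\|q\|_2^2 .$$

The full losses have all $w_i=1$. In VFL, the columns of $X$ are divided among $T$ clients who talk to a server. Following Shit et al. (2025), we call the two problems VRLog and VRLR. In VRLog every client knows the labels. In VRLR the last client holds $y$.

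**Definition 1.1 (Coreset).** A set $S\subseteq[n]$ with weights $w$ supported on $S$ is an *$\varepsilon$-coreset* if, for every $q$, the weighted loss is within a factor $1\pm\varepsilon$ of the full loss.

**Definition 1.2 (Partition condition number).** For VRLR, put $Z=[X,y]$, $\Lambda=\mathrm{diag}(\lambda,\dots,\lambda,0)$ and $H=Z^\top Z+\Lambda$. Let $H_{\rm loc}$ be the block diagonal part of $H$, with one block per client. The *partition condition number* is the least $\kappa\ge1$ with $H_{\rm loc}\preceq\kappa H$.

This number is large when features at different clients nearly cancel. Huang et al. (2022) introduced coresets for VFL. Their size bound is proportional, up to a logarithm, to the unregularized version of $\kappa$. A main goal of Shit et al. (2025) was to eliminate this dependence while keeping few rounds and communication nearly linear in $d$. Their argument has an error (Example 4.1). This leaves the question of whether some other protocol achieves the goal.

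Our contributions are as follows. Both lower bounds assume that $d$ is large and that the $R$ rounds and $C$ bits of the protocol satisfy

$$R^{12}(C+d)\le d^{2-\delta}\quad\text{for a fixed }\delta>0. \tag{1}$$

- **Interaction helps quadratically.** For constant $T$ and $\varepsilon$, a VRLR coreset of size $\tilde O(s+\kappa s/R^2)$ can be built in $R\ge2$ rounds, where $s\le d+1$ is the statistical dimension (Theorem 6.1). Balancing the costs gives total communication $\tilde O(s\kappa^{1/3})$. For local sampling, the cost is linear in $\kappa$.

- **This rate is optimal.** For $\kappa\le2^d$, every protocol satisfying (1) needs $\Omega(d+\kappa d/R^2)$ points (Theorem 6.4). Within this budget, a coreset of size $\tilde O(d)$ therefore needs $\tilde\Omega(\sqrt\kappa)$ rounds. The exponent 2 in (1) cannot be increased (Remark 6.6).

- **Small $\mu$ does not suffice for VRLog.** For $8d\le n\le2^d$, every protocol satisfying (1) needs $n/4$ points on some data with $\mu\le2$ (Theorem 5.1).

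- **A lower bound for matrix products.** Both impossibility results rest on Theorem 4.4. Two parties with $R$ rounds and a similar subquadratic budget learn almost nothing about the mean of an alternating product of $O(R)$ random unitary matrices.

## 2. Model and Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal. The notation $\tilde O$ hides factors polylogarithmic in $n,d,R,\kappa$ and $1/\varepsilon$. Constants in the lower bounds may depend on $\delta$.

### 2.1. Coresets

For VRLR, the *ridge leverage score* of row $z_i$ of $Z$ is $\tau_i=z_i^\top H^+z_i$. The sum of these scores is the *statistical dimension*. We let $s\in[1,d+1]$ be a known upper bound on it.

For VRLog, let $Z$ have rows $-y_ix_i^\top$. The regularized *$\mu$-complexity* of Shit et al. (2025) is

$$\mu=\sup_{q\ne0}\frac{\|(Zq)^+\|_1+\lambda\|q^+\|_1}{\|(Zq)^-\|_1+\lambda\|q^-\|_1}.$$

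We use three known facts. Each holds with probability $0.999$.

**(F1)** Keep row $i$ independently with probability $p_i\ge\min\{1,c\varepsilon^{-2}\tau_i\log 2d\}$ and give it weight $1/p_i$, where $c$ is an absolute constant. Then $\sum_iw_iz_iz_i^\top+\Lambda$ lies between $(1-\varepsilon)H$ and $(1+\varepsilon)H$ (Cohen et al., 2015). In particular, the sample is an $\varepsilon$-coreset.

**(F2)** Suppose $\|A\|\le1$ and $\|A\|_F^2\le s$. A normalized random sign matrix $\Phi$ with $O(s)$ rows satisfies $\|A^\top\Phi^\top\Phi A-A^\top A\|\le1/2$ (Cohen et al., 2016).

**(F3)** CountSketch uses $O(b\log N)$ signed sums of the coordinates of $x\in\mathbb R^N$ to estimate every coordinate within $\|x\|/\sqrt b$ (Charikar et al., 2004).

### 2.2. Federated Protocols

All parties share randomness, and the server has no input. In one *round*, the clients simultaneously send bit strings to the server, which then replies. Inputs are real, and local computation is any measurable function.

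Our upper bound counts bits in both directions, and the server outputs the indices and weights. Our lower bounds hold in a more generous model:

- An *$(R,C)$-protocol* has $R\ge1$ rounds, and the clients send at most $C$ bits in total. The server forwards everything for free.
- At the end, each party writes down a list of indices for free. The output $S$ is the union of the lists.
- The protocol *selects $m$-point coresets* on a class of inputs if the following holds on each input with probability $0.99$: $|S|\le m$, and some weights on $S$ form a $\frac12$-coreset.

We state lower bounds for two clients with $d/2$ features each, where $4\mid d$. They also apply when each half is divided among more clients.

We need one more fact (Meckes & Meckes, 2013, Corollary 17).

**(F4)** Let $F$ be a function of independent Haar-distributed $w\times w$ unitary matrices. Suppose it is $\ell$-Lipschitz for the $\ell_2$-sum of their Frobenius distances. Then $\Pr[F\ge\mathbb EF+x]\le e^{-wx^2/(12\ell^2)}$.

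## 3. Related Work

The closest works are Huang et al. (2022) and Shit et al. (2025), which both sample by sums of local scores. Huang et al. obtain size $\tilde O(\kappa d^3/\varepsilon^2)$ and prove an $\Omega(n)$ communication bound for *deterministic* VRLR protocols. We know of no earlier bound that forces the coreset of a randomized protocol to grow with $\kappa$.

Global leverage scores can be approximated and sampled through linear sketches (Drineas et al., 2012; Mahabadi et al., 2020; Munteanu & Omlor, 2024). In VFL this costs order $d^2$ words or more. Our protocol uses their sampling ideas but replaces the matrix inverse with a Chebyshev preconditioner. Li et al. (2023) study the communication needed to output a regression solution from additively shared data.

Lower bounds of order $\sqrt\kappa$ for optimization and linear systems are known under structural assumptions on the algorithm (Arjevani & Shamir, 2015) and for matrix–vector queries (Dereziński et al., 2026). Chewi et al. (2023) prove related query bounds by matching moments of randomly rotated spectra, an idea our reduction also uses. These results do not cover arbitrary messages. Chen et al. (2021) prove nearly quadratic streaming bounds for reachability and rank with $o(\sqrt{\log d})$ passes. Our bounds allow polynomially many rounds and track the conditioning.

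Theorem 4.4 is related to pointer chasing (Nisan & Wigderson, 1993) and to interleaved group products (Gowers & Viola, 2015; Arunachalam et al., 2023). Its proof adapts three known ideas:

- density-restoring partitions (Göös et al., 2017);
- energy increments (Frieze & Kannan, 1999);
- the conditioning used in direct sum and XOR lemmas (Barak et al., 2013; Yu, 2022).

## 4. Coreset Construction in VFL

The obstacle in both problems is that an indispensable point can look ordinary to every client.

**Example 4.1.** Two clients hold the columns $b\mathbf 1$ and $b(\mathbf 1+e_1)$, where $b^2=2\lambda$ and $y=0$. At $q=(-1,1)$, the first point contributes half of the ridge loss. Its local leverage scores are at most $1/n$ and $4/n$.

Lemma 6.2 of Shit et al. (2025) would bound this point's share of the loss by $10/n$, so that lemma is false. Its proof uses $\|\hat Zq\|^2\ge q_j^2\|\hat Ze_j\|^2$ for the augmented matrix $\hat Z$. This inequality fails when columns cancel.

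A little communication would expose the point in this example. We show that such a point can be hidden from every protocol satisfying (1).

**Definition 4.2.** A matrix $Z\in\mathbb R^{N\times d}$ is *$\sigma$-tame* if its singular values lie in $[\sigma,\sqrt{8N}]$. Row $i$ is *$(\Delta,\gamma)$-isolated* if some unit vector $q$ satisfies

$$|z_i^\top q|\ge\Delta,\qquad |z_l^\top q|\le\gamma\|z_l\|\quad\text{for all }l\ne i.$$

**Theorem 4.3 (Isolated rows cannot be located).** For every $\delta>0$ there is $c_\delta\in(0,1)$ such that the following holds for large $d$. Assume (1), $4d\le N\le4^d$ and $8^{-d}\le\gamma\le1$. Put $\sigma=\gamma/N^3$ and $\Delta^2=c_\delta d/R^2$.

Suppose that on every $\sigma$-tame $N\times d$ matrix, an $(R,C)$-protocol outputs with probability $0.99$ at most $m$ rows, including all $(\Delta,\gamma)$-isolated rows. Then $m\ge N/2$.

We reduce from the following problem. Let $U_1,\dots,U_K$ be independent Haar unitary $w\times w$ matrices. Alice holds those with odd index and Bob holds those with even index. Put $M=U_K\cdots U_1$.

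**Theorem 4.4 (Alternating products).** Fix $\delta>0$ and let $w$ be large. Suppose $B\ge10w$ and $R^{10}B\le w^{2-\delta}$. There is an even $K=O_\delta(R)$ with the following property. If a deterministic protocol has $R$ rounds and each message takes at most $e^B$ values, then its transcript $\Pi$ satisfies

$$\mathbb E\,\big\|\mathbb E[M\mid\Pi]\big\|\le w^{-4}.$$

**Proof Overview:** For Theorem 4.4, we summarize what the transcript reveals about each $U_t$ by a matrix of low rank. One message can extend a chain of aligned summaries by only one step at each end. This bounds the conditional mean by a small negative power of $w$. Doubling the length of the product then squares the bound.

For Theorem 4.3, we build a distribution of ordinary rows from the $U_t$. We then deform one ordinary row continuously into an isolated row. By rotational symmetry, the parties can simulate a point on this path whose position is shifted by the unknown number $\mathrm{Re}\,M_{11}$. A protocol that treats the two ends of the path differently must therefore correlate with $\mathrm{Re}\,M_{11}$. Both proofs are in Appendix A.

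## 5. Coreset Construction for VRLog

With one client, bounded $\mu$ gives small coresets. With two clients, finding them is expensive.

**Theorem 5.1 (Lower bound for VRLog).** Fix $\delta>0$ and let $d$ be large. Let $\lambda>0$, and let $n$ be even with $8d\le n\le2^d$. If an $(R,C)$-protocol satisfying (1) selects $m$-point coresets on all VRLog inputs with $\mu\le2$, then $m\ge n/4$.

The proof is in Appendix B. Corollary 5.7 of Shit et al. (2025) states size $O(d)$ for these parameters. Their sample is contained in the union of two lists of that size, which the clients can draw without communicating. Theorem 5.1 therefore refutes that corollary.

## 6. Coreset Construction for VRLR

We first change coordinates locally. Client $j$ holds the columns $Z^{(j)}$ and knows the diagonal block $H_{jj}$. It chooses a matrix $P_j$ whose columns span the range of $H_{jj}$ and satisfy $P_j^\top H_{jj}P_j=I$. Put

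$$P=\mathrm{diag}(P_1,\dots,P_T),\qquad V_j=Z^{(j)}P_j,\qquad V=[V_1,\dots,V_T],$$

$$E=P^\top\Lambda P,\qquad G=V^\top V+E.$$

Then $\kappa^{-1}I\preceq G\preceq TI$ and $\tau_i=v_i^\top G^{-1}v_i$, where $v_i^\top$ is row $i$ of $V$. The matrix $E$ is block diagonal, and each client knows its own block.

---
**Algorithm 1** Coreset for VRLR in $R$ rounds

**Input:** Local data, $R\ge2$, $\varepsilon$, and bounds $\kappa,s$.
**Output:** A weighted set $S$.

1. Set $r=R-1$, $\alpha=4+16T\kappa/r^2$ and $\rho=3c\alpha\varepsilon^{-2}\log2d$.
2. Draw a shared sketch $\Phi$ as in (F2), and define $\tilde G=V^\top\Phi^\top\Phi V+E$. Draw shared matrices $\Omega,\Omega'$ with $\ell=O(\log 2nR)$ columns and independent entries $\pm\ell^{-1/2}$.
3. Set $Q_0=-\Omega$ and $Q_1=\Omega$. For $1\le k<r$, compute $Q_{k+1}=2(I-\tilde G/T)Q_k-Q_{k-1}$. Client $j$ stores the row block $Q_k^{(j)}$.
4. Client $j$ forms $Y^{(j)}=(2Tr)^{-1/2}V_j[Q_1^{(j)},\dots,Q_r^{(j)}]\Omega'$. Let $Y_i$ denote row $i$ of $Y=\sum_jY^{(j)}$.
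5. Keep point $i$ with probability $p_i=\min\{1,(\lfloor n\rho\|Y_i\|^2\rfloor+2)/n\}$ and weight $1/p_i$.

---

**Algorithm Overview:** Each multiplication by $\tilde G$ takes one round: client $j$ sends $\Phi V_jQ_k^{(j)}$ and receives the sum over all clients. The recurrence builds a polynomial substitute for $G^{-1}$. The matrix $Y$ is never assembled, and Step 5 samples from it through a linear sketch.

**Theorem 6.1 (Coresets for VRLR).** Let $R\ge2$ and $\varepsilon\in(0,1)$. Suppose the partition condition number is at most $\kappa$ and the statistical dimension is at most $s$. With probability $0.99$, Algorithm 1 returns an $\varepsilon$-coreset of size

$$m=O\!\left(\Big(1+\frac{T\kappa}{R^2}\Big)\frac{s\log2d}{\varepsilon^2}\right).$$

It uses $R$ rounds and $\tilde O(RTs+Tm)$ bits.

For constant $T$ and $\varepsilon$, taking $R=\lceil\kappa^{1/3}\rceil+1$ gives $\tilde O(s\kappa^{1/3})$ bits. The theorem follows from two lemmas.

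**Lemma 6.2.** With probability $0.998$, every $i$ satisfies $\tau_i/(3\alpha)\le\|Y_i\|^2\le3\tau_i$.

**Lemma 6.3.** If $\|Y\|_F^2=O(s)$, then with probability $0.998$ Step 5 can be carried out in two rounds, with $\tilde O(\rho s)$ numbers per client.

The dependence on $\kappa$ and $R$ is optimal.

**Theorem 6.4 (Lower bound for VRLR).** Fix $\delta>0$ and let $d$ be large. Let $\lambda>0$, $1\le\kappa\le2^d$ and $n\ge\kappa d$. Suppose an $(R,C)$-protocol satisfying (1) selects $m$-point coresets on all VRLR inputs with partition condition number at most $\kappa$. Then

$$m=\Omega_\delta\big(d+\kappa d/R^2\big).$$

As in Section 5, this refutes Theorem 6.1 of Shit et al. (2025). Our two bounds combine as follows.

**Corollary 6.5.** Let $T=2$, $\kappa\le d^{1/8}$ and $\kappa d\le n\le d^{O(1)}$. For every $R\ge2$, the least size of a $\frac12$-coreset that can be guaranteed with $R$ rounds and $d^{6/5}$ bits is $d+\kappa d/R^2$, up to a factor $O(\log d)$.

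**Remark 6.6.** A subquadratic budget is necessary for Theorem 6.4. Choose the $P_j$ so that $E$ is diagonal, and let the clients send $E$ and $\Phi V$. The server returns the blocks of $\tilde G^{-1/2}\Omega$, and Step 5 runs on $Y=V\tilde G^{-1/2}\Omega$ with $\alpha=1$. This gives size $\tilde O(s/\varepsilon^2)$ with three rounds and $\tilde O(sd+Ts/\varepsilon^2)$ bits. It is essentially the sketching method cited in Section 3.

The proofs for this section are in Appendix C.

## Conclusion

Within budget (1), $R$ rounds reduce the effect of the feature partition on ridge coresets by a factor of order $R^2$, and no protocol does better. Under the same budget, bounded $\mu$-complexity does not let clients find small logistic coresets.

We have not shown that $\tilde O(s\kappa^{1/3})$ is the optimal total communication when rounds are unlimited. Our lower bounds concern constant accuracy, and we have not optimized the power of $R$ in (1).

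# Appendix

## A. Proofs of Section 4

### A.1. Proof of Theorem 4.4

Fix $w$ and $B\ge10w$. For even $K$, let $\beta_p(K,R)$ be the supremum of the $L^p$ norm of $\|\mathbb E[M\mid\Pi]\|$ over deterministic $R$-round protocols whose messages take at most $e^B$ values.

We use two standard facts.

- The inputs that produce a given transcript form a product set.
- The unit sphere of a complex $k$-dimensional space has a $\frac14$-net of size at most $9^{2k}$. The norm of an operator $A$ between two such spaces is at most twice the maximum of $\mathrm{Re}\,v^*Au$ over pairs of net points.

**Lemma A.1.** For fixed $p$ and large $w$, we have $\beta_p(4R+2,R)=O\big((R^{10}B/w^2)^{1/4}\big)$.

*Proof.* View the protocol as $J=2R$ consecutive messages. Put

$$K=2J+2,\qquad k=\lceil\sqrt B\rceil,\qquad \eta=\sqrt{120(J+1)k/w}.$$

The claimed bound is $O(J^2\eta)$, so we may assume $J^2\eta\le1$. Then $\sqrt w\le k\le w$, $J^2\le\sqrt w$ and $(1+\eta)^K=O(1)$.

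Call a set $\mathcal A$ of inputs of one party *stable* if there are matrices $A_t$ of rank at most $k$, one for each index $t$ of that party, such that

$$\Pr\big[\mathrm{Re}\,v^*(U_t-A_t)u\ge\eta\ \big|\ \mathcal A\big]\le e^{-10k}\quad\text{for all unit }u,v. \tag{2}$$

We call the $A_t$ the *centers*. Condition (2) implies $\|A_t\|\le1+\eta$. By a union bound over nets, it also implies, for any fixed projections $P,Q$ of rank at most $k$,

$$\Pr\big[\|P(U_t-A_t)Q\|\ge2\eta\ \big|\ \mathcal A\big]\le e^{-k}. \tag{3}$$

By (F4), the whole input space of each party is stable with centers $0$.

**Step 1: finding stable subsets.** We claim that every set of measure at least $e^{-D}$, where $D\le6JB$, has a stable subset of measure at least $e^{-(1+1/J)D}$.

Start with all $A_t=0$. While (2) fails for some $t,u,v$, restrict the set to the event in (2) and replace $A_t$ by $A_t+\eta vu^*$. At every remaining input, this update increases

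$$2\,\mathrm{Re}\sum_t\mathrm{tr}(A_t^*U_t)-\sum_t\|A_t\|_F^2$$

by at least $2\eta^2-\eta^2=\eta^2$. After $j\ge1$ updates, put $a^2=\sum_t\|A_t\|_F^2$. Then $a>0$, and every remaining input satisfies

$$a^{-1}\,\mathrm{Re}\sum_t\mathrm{tr}(A_t^*U_t)\ge\frac{j\eta^2+a^2}{2a}\ge\eta\sqrt j .$$

The left side is 1-Lipschitz and has Haar mean zero. The remaining set has measure at least $e^{-D-10kj}$, so (F4) gives

$$e^{-D-10kj}\le e^{-w\eta^2j/12}=e^{-10(J+1)kj}.$$

Thus $10kj\le D/J\le6B$. The process therefore stops with $j\le k$, which bounds the ranks. The remaining set has the claimed measure.

**Step 2: refining the protocol.** Let $D_0=0$ and $D_{i+1}=(1+1/J)(D_i+2B)$. Then $D_i\le6JB$ for $i\le J$. After $i$ messages, we maintain a product of two stable sets, each of measure at least $e^{-D_i}$.

The next message splits the sender's set into at most $e^B$ parts. From each part, repeatedly remove a stable subset by Step 1, until the remainder has measure below $e^{-D_i-2B}$. Each removed subset has measure at least $e^{-D_{i+1}}$.

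For the analysis, reveal which subset contains the sender's input. Declare *failure* if the input lies in a remainder. This has conditional probability at most $e^{-B}$. In the absence of failure, the inputs consistent with the refined history are exactly a product of two stable sets.

**Step 3: long products of centers are small.** Consider one message, and an index $1<t<K$ belonging to its sender. The centers $A_{t-1}$ and $A_{t+1}$ belong to the other party and do not change. Choose projections $P,Q$ of rank at most $k$ with $A_{t+1}P=A_{t+1}$ and $QA_{t-1}=A_{t-1}$.

Let $A_t'$ be the new center. Apply (3) to both the old and the new stable set. Except with probability $2e^{-k}$, either failure has occurred or

$$\|P(A_t'-A_t)Q\|\le4\eta. \tag{4}$$

Declare failure also if (4) is ever violated. The total probability of failure is $O(J^2e^{-\sqrt w})$.

Assume there is no failure. Let $g_i$ be the largest norm of a product of at least $2i+1$ consecutive contractions $A_t/(1+\eta)$ after $i$ messages. Then $g_0=0$.

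Take a product of length at least $2i+3$ after message $i+1$. Drop at most one factor from each end, so that both end factors belong to the party who did not send. This does not decrease the norm. Now replace the sender's factors by their old values, one at a time. By (4), each replacement changes the product by at most $4\eta$. Hence $g_{i+1}\le g_i+4K\eta$, and the final centers satisfy

$$\|A_K\cdots A_1\|=O(J^2\eta). \tag{5}$$

**Step 4: the product of the centers approximates the mean.** Condition on a final product set without failure. The two parties are independent, but the matrices of one party may be dependent. Fix a unit vector $u$ and put

$$x_t=A_t\cdots A_1u,\qquad r_t=U_t\cdots U_1u-x_t.$$

Both vectors have norm $O(1)$. Let $e_t$ be the supremum of $\mathbb E\|Pr_t\|$ over projections $P$ of rank at most $k$ that may depend on the input of the party *not* holding $U_t$. Put $e_0=0$. We show that $e_{t+1}\le e_t+O(\eta)$.

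Say Bob holds $U=U_{t+1}$, so that $P$ depends only on Alice's input. We have

$$r_{t+1}=(U-A_{t+1})x_t+Ur_t .$$

By independence and (3), $\mathbb E\|P(U-A_{t+1})x_t\|=O(\eta+e^{-k})=O(\eta)$.

For the second term, condition on all of Bob's matrices except $U$. Then $U$ is Haar distributed on a section of Bob's set. Write the measure of this section as $e^{-D'}$. Averaging over Bob's set gives $\mathbb Ee^{D'}\le e^{6JB}$, and hence $\mathbb ED'\le6JB$. Define

$$\theta=\sqrt{k/w}+\sqrt{12/(wk)}\,\big(\sqrt{D'}+1\big),$$

so that $\mathbb E\theta=O(\eta)$.

Greedily choose orthonormal vectors $u_1,u_2,\dots$ and projections $P_1,P_2,\dots$ of rank at most $k$ such that $\|P_iUu_i\|$ has mean greater than $\theta$ on the section. We can make these choices measurably by using countable dense sets.

Fewer than $k$ vectors are chosen. Otherwise, consider $F(U)=k^{-1}\sum_{i\le k}\|P_iUu_i\|$. This function is $k^{-1/2}$-Lipschitz and has Haar mean at most $\sqrt{k/w}$. By (F4), its mean on the section is at most

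$$\sqrt{k/w}+\int_0^\infty\min\{1,e^{D'-wkx^2/12}\}\,dx\le\theta,$$

which contradicts the choice of the $u_i$.

Let $Q$ project onto the span of the chosen vectors. It depends only on Bob's other matrices. Now condition on Alice's input as well. This fixes $P$ and $r_t$ without changing the law of $U$. Since the greedy process stopped, $\|PU(I-Q)r_t\|$ has conditional mean at most $\theta\|r_t\|$. Therefore

$$\mathbb E\|PUr_t\|\le\mathbb E\|Qr_t\|+O(\eta)\le e_t+O(\eta).$$

The last inequality holds because Bob does not hold $U_t$. This proves the recursion.

Taking constant projections of rank one at $t=K$ shows that the conditional mean of $M$ is within $O(K\eta)$ of $A_K\cdots A_1$ in operator norm. By (5), it has norm $O(J^2\eta)$.

On failure, the conditional mean has norm at most 1. For fixed $p$ and large $w$, failure therefore contributes at most $1/w\le\eta$ to the $L^p$ norm. Finally, by Jensen's inequality, forgetting the refinement and keeping only $\Pi$ cannot increase that norm. ∎

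**Lemma A.2.** For even $K$ and large $w$, we have $\beta_p(2K,R)\le\big(2\beta_{2p}(K,R+1)+e^{-w}\big)^2$.

*Proof.* First consider a protocol on $K$ matrices. Let $X$ be the input of either party, and put $\xi=\|\mathbb E[M\mid\Pi,X]\|$. In one more round, that party can announce two things:

- net vectors $u,v$ with $\mathrm{Re}\,v^*\mathbb E[M\mid\Pi,X]u\ge\xi/2$;
- the value of $\xi$, rounded down to a multiple of $e^{-w}$.

This message takes at most $9^{4w}(e^w+1)\le e^B$ values. The new transcript $\Pi'$ is a function of $(\Pi,X)$. The tower property gives $\|\mathbb E[M\mid\Pi']\|\ge(\xi-e^{-w})/2$. Hence

$$\|\xi\|_{L^{2p}}\le2\beta_{2p}(K,R+1)+e^{-w}. \tag{6}$$

Now split a product of $2K$ matrices into halves, $M=M_2M_1$. Let $X_i$ and $Y_i$ be Alice's and Bob's inputs in half $i$. Given $(\Pi,X_1,Y_2)$, the remaining inputs $X_2$ and $Y_1$ are independent. Therefore

$$\mathbb E[M\mid\Pi,X_1,Y_2]=\mathbb E[M_2\mid\Pi,Y_2,X_1,Y_1]\cdot\mathbb E[M_1\mid\Pi,X_1,X_2,Y_2].$$

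For fixed $(X_1,Y_1)$, the protocol acts on the second half alone, so (6) bounds the first factor. For fixed $(X_2,Y_2)$, it acts on the first half alone, so (6) bounds the second factor. The inequalities of Jensen and Cauchy–Schwarz finish the proof. ∎

To prove Theorem 4.4, choose an integer $h$ with $2^h\delta>16$. Put $K_0=4(R+h)+2$ and $K=2^hK_0$. Lemma A.1 gives $\beta_{2^h}(K_0,R+h)=O_\delta(w^{-\delta/4})$. Applying Lemma A.2 $h$ times gives, for large $w$,

$$\beta_1(K,R)=O_\delta\big(w^{-2^h\delta/4}\big)\le w^{-4}.\qquad∎$$

### A.2. Proof of Theorem 4.3

Put $p=d/4$ and identify each client's feature space with $\mathbb C^p$. A row is a pair $z=(z',z'')$, and the real inner product is the real part of the complex one. All $o(1)$ terms refer to $d\to\infty$.

**Parameters.** Let $K=\Theta_\delta(R)$ be the length chosen at the end of Appendix A.1 for $R+1$ rounds and exponent $\delta/2$. Put

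$$L=2K,\qquad w=\Big\lfloor\frac p{4L}\Big\rfloor,\qquad B=10(C+d),\qquad a_1=\frac p{2L^2},\qquad a_0=\frac{\sigma^2}{1000L}.$$

By (1), for large $d$ we have $w\ge d^{0.9}$, $L\le w$ and $(R+1)^{10}B\le w^{2-\delta/2}$. Thus Theorem 4.4 applies. Also, $0<\ln(a_1/a_0)=O(d)$. Choose $c_\delta$ so that $\Delta^2\le a_1/4$.

Let $\omega=e^{2\pi\mathrm i/L}$. Choose integers $p_0,\dots,p_{L-1}\ge w+2$ with sum $p$ such that

$$p_j\ge w+2+\frac{8a_1}{|1-\omega^j|^2}\quad\text{for odd }j. \tag{7}$$

This is possible because $L(w+3)\le p/2$ and $\sum_{j=1}^{L-1}|1-\omega^j|^{-2}=(L^2-1)/12$.

Let $W$ be any unitary matrix that has eigenvalue $\omega^j$ with multiplicity $p_j$. Let $E_j$ be its eigenprojections.

**Step 1: ordinary rows.** An *ordinary row* is

$$z'=g+h+\sigma e',\qquad z''=g+Wh+\sigma e'', \tag{8}$$

where $g,h,e',e''$ are independent standard complex Gaussian vectors.

The *profile* of a row is $\Gamma=(\Gamma_j)_j$, where $\Gamma_j$ is the $2\times2$ Gram matrix of $E_jz'$ and $E_jz''$. Let $b_j$ be the squared distance from $E_jz'$ to the complex line through $E_jz''$. This is the Schur complement in $\Gamma_j$. Adding a number to the $(1,1)$ entry of $\Gamma_j$ adds the same number to $b_j$.

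For an ordinary row, different eigenspaces are independent. Given $E_jz''$, the vector $E_jz'$ is a fixed multiple of it plus an independent Gaussian vector, with variance per coordinate

$$v_j=2+\sigma^2-\frac{|1+\omega^j|^2}{2+\sigma^2}\ \ge\ \sigma^2+\frac{|1-\omega^j|^2}2 .$$

Hence $b_j$ has law $v_j\cdot\mathrm{Gamma}(p_j-1)$. It is independent of the $(1,2)$ and $(2,2)$ entries of $\Gamma_j$.

Let $\mathcal G$ be the event that $b_j\ge2a_1$ for all odd $j$ and $\sum_j\mathrm{tr}\,\Gamma_j\le N$. Then $\Pr[\mathcal G]=1-o(1)$. For the first condition, use (7) and $\Pr[\mathrm{Gamma}(k)\le k/2]\le e^{-k/8}$. For the second, use Gaussian concentration and $\mathbb E\|z\|^2\le1.5d$.

**Step 2: a path of profiles.** Given a profile $\Gamma$, perform the following experiment.

1. Take a *test row* with profile $\Gamma$.
2. Insert it at a uniformly random position among $N-1$ independent ordinary rows.
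3. Apply one Haar unitary matrix to both halves of every row, and run the protocol.

Let $F(\Gamma)$ be the probability that the test row is output. It does not depend on the choice of $W$ or of the test row. Indeed, any two pairs $(W,z)$ with the same multiplicities and profile differ by a unitary change of basis, which the Haar matrix absorbs. Set $F=0$ on tuples that are not positive semidefinite.

Let $\Gamma(a)$ be obtained from $\Gamma$ by adding $(-1)^ja$ to the $(1,1)$ entry of each $\Gamma_j$. On $\mathcal G$, this is a valid profile for $0\le a\le2a_1$. Its total trace is unchanged, because $L$ is even. With $\Gamma$ the profile of an ordinary row, define

$$f(a)=\mathbb E\big[\mathbf 1_{\mathcal G}\,F(\Gamma(a))\big].$$

**Step 3: the two ends of the path.** As a real vector, an ordinary row is Gaussian with covariance between $(\sigma^2/2)I$ and $(5/2)I$. An $N'\times d$ standard Gaussian matrix has all singular values in $\sqrt{N'}\pm(\sqrt d+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001).

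Take $x=\sqrt N/10$. With probability $1-o(1)$, the $N-1$ ordinary rows have singular values in $[\sigma,\sqrt{7N}]$. Adding a row of squared norm at most $N$ then gives a $\sigma$-tame matrix.

*Small $a$.* If the test row is itself ordinary, its position is independent of the matrix. Thus $\mathbb EF(\Gamma)\le m/N+0.01+o(1)$.

Each $b_j$ has a unimodal density bounded by $1/v_j\le\sigma^{-2}$. So the total variation distance between $\Gamma(a)$ and $\Gamma$ is at most $La/\sigma^2$. It follows that

$$f(a)\le m/N+0.02\qquad\text{for }0\le a\le\tfrac32a_0. \tag{9}$$

*Large $a$.* A test row with profile $\Gamma(a)$ satisfies $\|E_0(z'-z'')\|^2\ge a$. Let $u$ be the unit vector along $E_0(z'-z'')$, and put $q=(u,-u)/\sqrt2$. The test row has inner product at least $\sqrt{a/2}$ with $q$.

Since $W^*u=u$, an ordinary row has inner product at most $\sigma\|e'-e''\|$ with $q$ in absolute value. With probability $1-o(1)$, every ordinary row has $\|e'-e''\|\le N$ and norm at least $N^{-2}$. As $\sigma=\gamma/N^3$, the test row is then $(\Delta,\gamma)$-isolated whenever $a\ge a_1/2$. Therefore

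$$f(a)\ge0.98\qquad\text{for }\tfrac12a_1\le a\le\tfrac32a_1. \tag{10}$$

**Step 4: embedding the alternating product.** Let Alice and Bob hold $U_1,\dots,U_K$, and put $\zeta=\mathrm{Re}\,M_{11}$. We claim that

$$\big|\mathbb E\big[\zeta\,f\big(a(1+\zeta/2)\big)\big]\big|\le w^{-4}\qquad\text{for }0<a\le a_1. \tag{11}$$

Split $\mathbb C^p$ into $L$ *slots* of dimension $w$, indexed modulo $L$, and a *public* subspace. On the public subspace, let $W$ be a fixed unitary matrix that has eigenvalue $\omega^j$ with multiplicity $p_j-w\ge2$. Let $W$ map each slot to the next, starting from slot 0, through the matrices

$$U_1,\ \dots,\ U_K,\ U_K^*,\ \dots,\ U_1^* .$$

The composition around the cycle is the identity. On the slots, $W$ is therefore conjugate to a plain cyclic shift, which has each eigenvalue $\omega^j$ with multiplicity $w$. So $W$ has the required multiplicities.

We can write $W=W_BW_A$. Here $W_A$ applies Alice's matrices within their slots. The matrix $W_B$ applies Bob's matrices, the shift and the public part. From shared Gaussian vectors, Alice forms $g+W_A^*h+\sigma e'$ and Bob forms $g+W_Bh+\sigma e''$. This pair has the law (8). The parties can thus generate ordinary rows without communicating.

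Next we build the test row. Let $x$ equal the first basis vector in slots $0$ and $K$, and zero elsewhere. The matrix $W^K$ exchanges these two slots through $M$ and $M^*$. Using $E_j=L^{-1}\sum_{l=0}^{L-1}\omega^{-jl}W^l$, we obtain

$$\|E_jx\|^2=\frac2L\big(1+(-1)^j\zeta\big).$$

Draw an ordinary profile $\Gamma$ from shared randomness. Its law depends only on $\sigma$ and the $p_j$. If $\mathcal G$ fails, output 0. Otherwise, define the test row as follows.

- On the slots, it equals $(\sqrt{aL/4}\,x,\ 0)$.
- On the public part of eigenspace $j$, it has Gram matrix $\Gamma_j$ with $(-1)^ja-a/2$ added to the $(1,1)$ entry. This matrix is positive semidefinite on $\mathcal G$.

Both parties know this row. Adding the two contributions shows that its profile is exactly $\Gamma(a(1+\zeta/2))$.

The parties now run the experiment of Step 2. In one more round they learn whether the test row was output, and they output that bit. Given $U_1,\dots,U_K$, the bit has mean $f(a(1+\zeta/2))$.

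For each fixing of the shared randomness, the bit is a function of the transcript $\Pi$. Its correlation with $\zeta$ is then at most $\mathbb E|\mathbb E[\zeta\mid\Pi]|\le w^{-4}$, by Theorem 4.4. This proves (11).

**Step 5: integrating along the path.** Define

$$I(a)=\mathbb E\Big[\zeta\int_a^{a(1+\zeta/2)}f(x)\,\frac{dx}x\Big].$$

Integrate (11) against $da/a$ over $[a_0,a_1]$. Since $\mathbb E\zeta=0$, only the boundary terms remain:

$$I(a_1)-I(a_0)\le w^{-4}\ln(a_1/a_0).$$

The factor $\zeta$ has the same sign as the orientation of the inner integral. So $I(a)$ integrates $f$ against a nonnegative measure on $[a/2,3a/2]$. The total mass of this measure is

$$\mathbb E[\zeta\ln(1+\zeta/2)]\ge\tfrac13\mathbb E\zeta^2=\frac1{6w},$$

and it does not depend on $a$. By (9) and (10),

$$0.96-m/N\le6w^{-3}\ln(a_1/a_0)=o(1).$$

Hence $m\ge N/2$. ∎

## B. Proofs of VRLog

### B.1. Proof of Theorem 5.1

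We apply Theorem 4.3 with $N=n/2$ and $\gamma=1/(24dN)$. By (1), $\Delta\ge1$ for large $d$.

Given a $\sigma$-tame matrix $Z$, include each row twice, once with each label. Every quantity used below is homogeneous in $(Z,\lambda)$. After scaling the data by a public factor, we may therefore assume $\lambda=\sigma/\sqrt d$.

The positive and negative parts of the margin vector both have $\ell_1$ norm $\|Zq\|_1$. Moreover, $\lambda\|q\|_1\le\sigma\|q\|\le\|Zq\|_1$. Hence $\mu\le2$.

Consider a $\frac12$-coreset, and let $w_l$ be the total weight of the two copies of row $l$. Add the losses at $tq$ and $-tq$, divide by $t$, and let $t\to\infty$. This gives

$$h_w(q):=\sum_lw_l|z_l^\top q|+2\lambda\|q\|_1\ \in\ \big(1\pm\tfrac12\big)\big(2\|Zq\|_1+2\lambda\|q\|_1\big).$$

Tameness gives $\|Ze_k\|_1\le\sqrt8N$ for every basis vector $e_k$. Summing the upper bound over these vectors yields $\sum_lw_l\|z_l\|\le12dN$.

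Suppose an isolated row, with witness $q$, has weight zero. Then

$$h_w(q)\le12\gamma dN+2\sigma<1.$$

But the lower bound requires $h_w(q)\ge\|Zq\|_1\ge\Delta\ge1$. So every coreset contains a copy of every isolated row. Theorem 4.3 gives $m\ge N/2=n/4$. ∎

## C. Proofs of VRLR

### C.1. Proof of Lemma 6.2

The matrix $VG^{-1/2}$ has norm at most 1 and squared Frobenius norm $\sum_i\tau_i\le s$. By (F2), $\frac12G\preceq\tilde G\preceq\frac32G$. The spectrum of $\tilde G$ therefore lies in $[1/(2\kappa),2T]$.

Write $x=2T\sin^2\theta$ with $0<\theta\le\pi/2$. Step 3 of the algorithm computes $Q_k=\varphi_k(\tilde G)\Omega$, where $\varphi_k(x)=\sin((2k-1)\theta)/\sin\theta$. Put $\psi=(2Tr)^{-1}\sum_{k=1}^r\varphi_k^2$. Then

$$x\psi(x)=\frac1r\sum_{k=1}^r\sin^2((2k-1)\theta)=\frac12-\frac{\sin4r\theta}{4r\sin2\theta}.$$

This quantity is at most 1. We bound it below in three ranges.

- If $\theta\le\pi/(4r)$, then every angle in the sum is at most $\pi/2$. The bound $\sin t\ge2t/\pi$ gives $x\psi(x)\ge r^2\theta^2/4$.
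- If $\pi/(4r)\le\theta\le\pi/2-\pi/(4r)$, then $\sin2\theta\ge1/r$, so $x\psi(x)\ge1/4$.
- For larger $\theta$, we have $\sin4r\theta\le0$, so $x\psi(x)\ge1/2$.

On the spectrum, $\theta^2\ge1/(4T\kappa)$. Hence $1/\alpha\le x\psi(x)\le1$ there, and

$$\frac{2\tau_i}{3\alpha}\le v_i^\top\psi(\tilde G)v_i\le2\tau_i .$$

Apply the Johnson–Lindenstrauss lemma for sign matrices (Achlioptas, 2003), first to $\Omega$ on the $nr$ vectors $\varphi_k(\tilde G)v_i$ and then to $\Omega'$. With probability $0.999$, we get $\|Y_i\|^2\in(1\pm\frac12)\,v_i^\top\psi(\tilde G)v_i$ for all $i$. ∎

### C.2. Proof of Lemma 6.3

Draw shared independent numbers $u_i$, uniform on $\{1/n,2/n,\dots,1\}$. Keep point $i$ exactly when $u_i\le p_i$, which has probability $p_i$.

Let $Y'$ have rows $\lceil u_i^{-1/2}\rceil Y_i$. Then $\mathbb E\|Y'\|_F^2=O(s\log 2n)$. By Markov's inequality, a bound of this order holds with probability $0.999$.

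Points with $u_i\le2/n$ are always kept, and the server knows them. Every other kept point satisfies

$$\rho\|Y_i\|^2\ge u_i-2/n\ge u_i/3.$$

Its row in $Y'$ therefore has an entry of magnitude at least $\xi=(3\rho\ell)^{-1/2}$.

In the first round, each client sends a CountSketch of its share of $Y'$, and the server adds the sketches. By (F3), $\tilde O(\rho s)$ counters give error at most $\xi/3$ in every entry.

The server announces the points with $u_i\le2/n$ and the rows with an estimated entry of magnitude at least $2\xi/3$. This list contains every kept point. Except with negligible probability, it has length $\tilde O(\rho s)$.

In the second round, the clients send their shares of $Y_i$ for the listed points. The server computes each $p_i$, and from these the sample and its weights. ∎

### C.3. Proof of Theorem 6.1

By Lemma 6.2, $\rho\|Y_i\|^2\ge c\varepsilon^{-2}\tau_i\log2d$ and $\sum_ip_i=O(\rho s)$. Fact (F1) and Markov's inequality give the accuracy and the size. Step 3 takes $R-2$ rounds with $\tilde O(s)$ numbers per client in each. Lemma 6.3 accounts for the remaining two rounds.

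It remains to bound the precision. All vectors in the protocol have polynomially bounded norm, because $\|V_j\|\le1$ and $|\varphi_k|\le2k$ on $[0,2T]$. Round the messages in Step 3, and the entries of each $Y^{(j)}$, to multiples of a sufficiently small fixed power of $\varepsilon/(2ndR\kappa)$.

An error introduced in the recurrence is later multiplied by a Chebyshev polynomial of the second kind in $I-\tilde G/T$. This matrix polynomial has norm at most $r$. So rounding changes each $\rho\|Y_i\|^2$ by at most $1/n$, which the additive term in $p_i$ absorbs. Each number thus needs $\tilde O(1)$ bits. ∎

### C.4. Proof of Theorem 6.4

Throughout, we take $y=0$ and pad with zero rows to reach $n$ points.

The input $X=\sqrt{8\lambda}\,I_d$ has partition condition number 1, and a $\frac12$-coreset must contain all $d$ of its rows. So $m\ge d$ for every protocol.

Let $\Delta$ be as in Theorem 4.3, and put $N=\lfloor\kappa\Delta^2/128\rfloor$. If $N<4d$, then $\kappa d/R^2=O_\delta(d)$ and we are done. Otherwise $\kappa\ge2$, and we apply Theorem 4.3 with $\gamma=(2d\kappa)^{-1/2}$.

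After scaling the data by a public factor, we may assume $\lambda=\Delta^2/8$. For a $\sigma$-tame $X$, the matrix $H_X=X^\top X+\lambda I$ satisfies

$$\lambda I\preceq H_X\preceq(8N+\lambda)I\preceq\kappa\lambda I .$$

The partition condition number is therefore at most $\kappa$.

A $\frac12$-coreset satisfies $\frac12H_X\preceq\sum_lw_lx_lx_l^\top+\lambda I\preceq\frac32H_X$. Taking traces gives $\sum_lw_l\|x_l\|^2\le\frac32d\kappa\lambda$.

Suppose the coreset omits an isolated row with witness $q$. Its loss at $q$ is at most $\frac32\gamma^2d\kappa\lambda+\lambda\le2\lambda$. The full loss at $q$ is at least $\Delta^2+\lambda=9\lambda$, a contradiction.

So every coreset contains every isolated row. Theorem 4.3 gives $m\ge N/2=\Omega_\delta(\kappa d/R^2)$. ∎

### C.5. Proof of Corollary 6.5

For the upper bound, run Algorithm 1 with $s=d+1$ and $\min\{R,\lceil\sqrt\kappa\rceil+1\}$ rounds. It sends $\tilde O(\kappa d)\le d^{6/5}$ bits.

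For the lower bound, first suppose $R\le\sqrt\kappa$. Then $R^{12}(d^{6/5}+d)\le2d^{1.95}$, so Theorem 6.4 applies with $\delta=0.04$. If $R>\sqrt\kappa$, the bound $m\ge d$ from Appendix C.4 suffices. ∎
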